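# ON RATES, COVERING PROBABILITIES AND THE NORMALITY OF POSTERIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider i.i.d. observations, a fixed prior, and a real functional with nonatomic posterior distributions. Suppose that, for each $a>1/2$, every estimator has vanishing probability under the prior of coming within $n^{-a}$ of the functional. We show that the one-sided credible bounds have asymptotically exact covering probabilities at all levels if and only if the Bernstein–von Mises theorem holds, with an asymptotically linear posterior median. No smoothness of the model or the functional is assumed. Convergence is in prior measure, along sample sizes of logarithmic density one, and the exceptional sizes cannot be avoided in general. If $1/2$ can be replaced by $\alpha\in(0,1/2)$, the posterior normal score of the true value has mean squared bias at least $1-2\alpha$ on logarithmic average. This constant is sharp.

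*Key words and phrases:* Rates of convergence, limit distributions, covering probabilities, Bernstein–von Mises theorem, entropy.

## 1. Introduction

Observations $x_1,x_2,\ldots$ are drawn independently from an unknown member $P$ of a family $\mathfrak P$. We want confidence statements about a real functional $\kappa(P)$. Given a prior $\Pi$, the natural candidates are the quantiles of the posterior distribution of $\kappa$.

In smooth parametric families the posterior is asymptotically normal with spread of order $n^{-1/2}$. Its centre is an asymptotically linear, normal and optimal estimator. As a consequence, the quantiles have the correct covering probabilities. All this is derived from an expansion of the likelihood.

Pfanzagl (1999) found that the rate alone restricts the limit distribution, whatever the model. Suppose that estimators converge uniformly to limit distributions with mean $0$ and suitable moments, at a rate $n^\alpha L(n)$ with $L$ slowly varying. Averaging over subsamples then improves the rate if $\alpha\in(0,1/2)$. If $\alpha=1/2$ it gives a normal limit with the same variance, so that a maximally concentrated limit must be normal. Pfanzagl (2000) obtains further impossibility results under more specific assumptions.

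The averaging argument presupposes a limit distribution, uniformity and moments. The purpose of these conditions is to obtain correct covering probabilities. We take that purpose as the hypothesis, and ask how much of the classical theory it implies.

At the exponent $1/2$ it implies all the conclusions listed above, with $n^{-1/2}$ replaced by a scale depending on $n$ and $P$. Assume that the posteriors are nonatomic, and that under the prior no rate $n^a$ with $a>1/2$ is achieved with nonvanishing probability. If the credible bounds are asymptotically exact, then the posterior is asymptotically normal and its scale is asymptotically nonrandom given $P$. Moreover, its median is asymptotically linear and normal with that scale. These assertions hold in prior measure, outside a set of sample sizes of logarithmic density zero. They are not assertions about each fixed $P$. Examples show that the exceptional set is needed and that the theorem fails for every exponent above $1/2$.

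There are three further results.

- The exceptional set disappears if the posterior standard deviation stabilizes at a rate $n^{1/2}L(n)$, under conditions on integrability and concentration.
- At prior-almost every $P$, the only nonatomic limit that a posterior can have with a norming of at most $n^{1/2+o(1)}$ is the Bernstein–von Mises limit.
- For exponents $\alpha<1/2$ there is a sharp lower bound, $1-2\alpha$, for a mean squared coverage error.

The known semiparametric Bernstein–von Mises theorems give sufficient conditions and use the local structure of the likelihood. See Bickel and Kleijn (2012), Castillo and Rousseau (2015) and Rosa (2026). Ghosal *et al.* (1995) characterize the existence of posterior limits in parametric families whose likelihood ratio processes converge. Ritov *et al.* (2014) transfer the rate $n^{1/2}$ from uniformly consistent estimators to the posterior at prior-almost every parameter.

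On the negative side, Cox (1993), Freedman (1999) and Knapik *et al.* (2011) compute covering probabilities for Gaussian priors in Gaussian models. Derumigny and Schmidt-Hieber (2023) bound the trade-off between worst-case bias and variance. We know of no published result that derives normality from covering probabilities in an unrestricted model, or that gives the constant $1-2\alpha$ for arbitrary priors.

The comparison of a sample with its subsamples is Pfanzagl's idea. We apply it to posterior normal scores, using the change of variables from Rioul's (2017) proof of the entropy power inequality. This gives normality in a data-dependent coordinate. To return to the original coordinate we use a principle from fractal geometry, that a measure of full dimension is flat at most scales (compare Hochman and Shmerkin (2012)).

Section 2 states the main result and a version for finite samples. Sections 3 and 4 treat the exponents $\alpha=1/2$ and $\alpha<1/2$. Section 5 discusses the rate condition, and Section 6 contains the longer proofs.

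## 2. The main result

The family $\mathfrak P$ consists of probability measures on an arbitrary measurable space. It carries the $\sigma$-field generated by the maps $P\mapsto P(B)$, and $\kappa$ is measurable. The symbols $\mathbb P$ and $E$ refer to the joint distribution of $P\sim\Pi$ and the observations. The symbols $E_P$ and $\operatorname{Var}_P$ refer to a fixed $P$.

We write $P^n\circ T$ for an induced distribution, $D$ for the Kolmogorov distance, $\|\cdot\|$ for the total variation distance and $\mathrm{KL}$ for the Kullback–Leibler divergence. The distribution function and density of $N(0,1)$ are $\Phi$ and $\varphi$.

Let $\pi_n$ be the posterior distribution of $\kappa=\kappa(P)$ given $x_1,\ldots,x_n$. Denote its distribution function by $F_n$, its smallest median by $\hat\kappa_n$, and its standard deviation by $S_n\le\infty$. **Throughout, $\pi_n$ is assumed to be almost surely nonatomic.** In a dominated family this holds whenever $\Pi\circ\kappa$ is nonatomic.

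### 2.1 *The three notions involved*

Put
$$Q_n(r)=\sup_t\pi_n[t,t+r].$$
Then $EQ_n(r)$ is the supremum of the $\mathbb P$-probabilities with which a data-dependent interval of length $r$ covers $\kappa$. As a supremum of countably many martingales, $Q_n(r)$ is a submartingale in $n$. In particular, $EQ_n(r)$ is nondecreasing in $n$.

DEFINITION 2.1. A number $\alpha\ge0$ is an *exponent bound* if $EQ_n(n^{-a})\to0$ for every $a>\alpha$.

The posterior rank and the posterior normal score of the true value are
$$U_n=F_n(\kappa),\qquad Z_n=\Phi^{-1}(U_n).$$
Under $\mathbb P$, the rank $U_n$ is uniform on $(0,1)$ and independent of $x_1,\ldots,x_n$. For almost every $P$, the upper credible bound of level $\beta$ has covering probability $P^n\{U_n\le\beta\}$.

DEFINITION 2.2. The credible bounds are *asymptotically exact* if $P^n\{U_n\le\beta\}\to\beta$ in $\Pi$-measure for every $\beta\in(0,1)$.

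The coverage error, integrated over the levels, is
$$E_PZ_n=\int\big(\Phi(z)-P^n\{U_n\le\Phi(z)\}\big)\,dz. \tag{2.1}$$
We measure its size by $b_n\ge 0$, where
$$b_n^2=\int(E_PZ_n)^2\,\Pi(dP)=1-\int\operatorname{Var}_PZ_n\,\Pi(dP). \tag{2.2}$$

Finally, for a measurable function $\sigma(P)>0$ put $T_n=(\hat\kappa_n-\kappa(P))/\sigma(P)$, and define
$$\Delta_n=\inf_{\sigma,\psi}E\Big[D\big(\pi_n,N(\hat\kappa_n,\sigma^2(P))\big)+D\big(P^n\circ T_n,N(0,1)\big)+1\wedge\Big|T_n-\sum_{i=1}^n\psi(P,x_i)\Big|\Big]. \tag{2.3}$$
Here $\psi$ is measurable, and $\psi(P,\cdot)$ has mean $0$ and finite variance under $P$.

Thus $\Delta_n\to0$ is the *Bernstein–von Mises theorem* in the Kolmogorov distance. It says that the posterior is asymptotically normal with a scale $\sigma_n(P)$, and that its median is asymptotically linear and normal with the same scale.

The *logarithmic means* of a sequence $a_n$ are $(\log N)^{-1}\sum_{n\le N}a_n/n$. A set of integers has *logarithmic density one* if the logarithmic means of its indicator tend to $1$.

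THEOREM 2.1. *Assume that $1/2$ is an exponent bound. Then the following are equivalent.*

(i) *$b_n\to0$ along a set of logarithmic density one.*

(ii) *The credible bounds are asymptotically exact along a set of logarithmic density one.*

(iii) *$\Delta_n\to0$ along a set of logarithmic density one.*

This follows from a statement about finitely many sample sizes. Its constants do not depend on the model, the functional or the prior.

THEOREM 2.2. *For every $\varepsilon>0$ there are $\gamma>0$ and $J_0$, depending on $\varepsilon$ only, with the following property. Let $J\ge J_0$, and let $n_0,\ldots,n_J$ be positive integers with $n_{j+1}\ge2n_j$. If*
$$ES_{n_0}^2\le1,\qquad EQ_{n_J}\big(2^{-(1/2+\gamma)J}\big)\le\gamma,\qquad \frac1J\sum_{j<J}b_{n_j}^2\le\gamma, \tag{2.4}$$
*then $J^{-1}\sum_{j<J}\Delta_{n_j}\le\varepsilon$.*

### 2.2 *What is assumed, and what is obtained?*

*Remark 2.1.* Conservative bounds are enough. Suppose that $\liminf P^n\{U_n\le\beta\}\ge\beta$ for almost every $P$ and every $\beta$. Since the prior mean of this probability is $\beta$, the bounds are asymptotically exact. We make no claim about exactness at a single level.

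*Remark 2.2.* Optimality is part of the conclusion. If $\Delta_n\to0$, then $\sigma_n(P)$ is asymptotically a fixed multiple of the posterior interquartile range, which is a function of the data. Conditioning on the data therefore gives, for every estimator sequence $\kappa^{(n)}$ and every $u>0$,
$$\mathbb P\{|\kappa^{(n)}-\kappa|\le u\sigma_n(P)\}\le2\Phi(u)-1+o(1).$$
The posterior median attains this bound.

## 3. The case $\alpha=1/2$

If the posterior spread behaves regularly, no sample sizes have to be omitted. Let $M_n$ be the posterior mean.

THEOREM 3.1. *Let $c_n=n^{1/2}L(n)$, with $L$ slowly varying. Assume that*

(a) *the variables $c_n^2(\kappa-M_n)^2$ are uniformly integrable under $\mathbb P$,*

(b) *$c_nS_n\to\sigma(P)$ in $\mathbb P$-probability for some function $\sigma$,*

(c) *$EQ_n(r)\le Cc_nr$ for some constant $C$, all $n$ and all $r>0$.*

*Then $b_n\to0$, asymptotic exactness, and $\Delta_n\to0$ are equivalent along the full sequence. If they hold, the scale can be taken as $\sigma(P)/c_n$.*

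The proof is in Section 6. The next theorem assumes nothing about covering probabilities, moments or uniformity.

THEOREM 3.2. *Let $\kappa$ take values in $\mathbb R^d$, with posterior distributions that almost surely vanish on all hyperplanes. Let $c_n(P)>0$ be measurable, and let $\mu_n$ be the image of the posterior under $t\mapsto c_n(P)(t-\kappa(P))$. Assume that, for every $P$ in a measurable set $A$,*

(a) *under $P^n$, the random measure $\mu_n$ converges in distribution, for the weak topology, to a random probability measure $\mu_P$ that almost surely vanishes on all hyperplanes,*

(b) *$\limsup\log c_n(P)/\log n\le1/2$.*

*Then, for $\Pi$-almost every $P\in A$, equality holds in* (b)*, and there is a nonrandom matrix $\Sigma(P)$ such that $\mu_P$ is distributed as*
$$N(Y,\Sigma(P)),\qquad Y\sim N(0,\Sigma(P)).$$

PROOF. By Lemma 5.1(i) we may assume that $\Pi(A)=1$. Let first $d=1$. Weak convergence to a nonatomic measure entails uniform convergence of the distribution functions. Since $c_n(P)n^{-a}\to0$ for $a>1/2$, it follows that $E_PQ_n(n^{-a})\to0$. So $1/2$ is an exponent bound. It also follows that $U_n=\mu_n(-\infty,0]$ converges in distribution under $P^n$. By Lemma 5.1(ii) the credible bounds are asymptotically exact.

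Theorem 2.1 provides a subsequence with $\sum\Delta_n<\infty$. Along it, for almost every $P$, we have under $P^n$
$$D\big(\mu_n,N(\tau_nT_n,\tau_n^2)\big)\to0,\qquad T_n\Rightarrow N(0,1),$$
where $\tau_n=c_n(P)\sigma_n(P)$. By (a), neither $0$ nor $\infty$ is a limit point of $\tau_n$. This identifies $\mu_P$.

If the upper limit in (b) were at most some $\alpha<1/2$ on a set of positive measure, then $\alpha$ would be an exponent bound for the prior restricted to that set. Exactness would then contradict Theorem 4.1.

For general $d$, apply this to $u^\top\kappa$ for all rational $u\ne0$. Almost surely, all these projections of $\mu_P$ are normal with nonrandom variances. Hence $\mu_P$ is normal with a nonrandom covariance $\Sigma(P)$. Its mean $Y$ satisfies $u^\top Y\sim N(0,u^\top\Sigma(P)u)$ for all rational $u$. □

The following examples show that the hypotheses and the conclusion of Theorem 2.1 are matched.

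*Example 3.1.* The rate alone does not give normality.

Let $P=N(\vartheta,1)$ and $\kappa=\vartheta$, and give $\vartheta$ the Cantor distribution. For $a>1/2$ choose $l=l(n)$ with $n^{-a}\ll3^{-l}\ll n^{-1/2}$. Proposition 5.1, applied to the first $l$ ternary digits, shows that $1/2$ is an exponent bound.

Every interval contains a subinterval of proportional length that misses the Cantor set. So the posterior stays at a fixed distance from all normal distributions. By Theorem 2.1, the credible bounds are not asymptotically exact.

*Example 3.2.* The exceptional set, and exponents above $1/2$.

Let $P=N(\vartheta,1)$ with $\vartheta$ uniform on $(0,1)$. Let $\Gamma$ be the distribution function of $\sum_le_l2^{-l}$, where the binary digits $e_l$ are independent with means $p_l$. Put $\kappa=\Gamma(\vartheta)$. In both cases below $\Gamma$ is continuous and strictly increasing. Hence $U_n$ is the same as for $\vartheta$, and the credible bounds are asymptotically exact.

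(a) Let $p_l=1/3$ if $l$ is a square, and $p_l=1/2$ otherwise. Put $\alpha=1/2$.

(b) Let $p_l=p\in(0,1/2)$ for all $l$. Put $\alpha=-\frac14\log_2(p(1-p))$, which can be any number above $1/2$.

With probability tending to one, the dyadic interval of length $2^{-l}$ containing $\vartheta$ and its two neighbours have images of length $2^{-2\alpha l+o(l)}$. For $a>\alpha$, locating $\kappa$ within $n^{-a}$ would therefore locate $\vartheta$ within $o(n^{-1/2})$. So $\alpha$ is an exponent bound.

The posterior of $\vartheta$ is asymptotically normal. If that of $\kappa$ were too, a comparison of quantiles would make $\Gamma$ asymptotically affine on the scale $n^{-1/2}$ near the sample mean. But the two halves of a dyadic interval of length $2^{1-l}$ have images in the ratio $(1-p_l):p_l$. In case (a), normality thus fails along $n=4^l$ with $l$ a square. In case (b) it fails along every subsequence.

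Condition (b) of Theorem 3.2 cannot be dropped either. For the uniform distributions on $(0,\vartheta)$ and a positive continuous prior density, the posterior has an exponential limit at the rate $n$.

## 4. The case $\alpha<1/2$

Let $I_n=E\,\mathrm{KL}(\pi_n\|\pi_{n-1})$. This is the information about $\kappa$ contributed by the $n$-th observation.

THEOREM 4.1. (i) *For every $n\ge1$,*
$$b_n^2\ge1-2nI_n. \tag{4.1}$$

(ii) *If $\alpha\in[0,1/2)$ is an exponent bound, then*
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{b_n^2}{n}\ge1-2\alpha. \tag{4.2}$$
*Moreover, for $\Pi$-almost every $P$,*
$$\limsup_{n\to\infty}(E_PZ_n)^2\ge1-2\alpha,\qquad\liminf_{n\to\infty}\operatorname{Var}_PZ_n\le2\alpha. \tag{4.3}$$

Theorem 2.1 can be read as the description of equality in (4.2) at the endpoint $\alpha=1/2$.

*Example 4.1.* The constant is sharp for every $\alpha\in(0,1/2)$.

Let $P=\bigotimes_{l\ge1}N(\vartheta_l,1)$ and $\kappa=\sum_l\vartheta_l$. Under the prior, let the $\vartheta_l$ be independent $N(0,l^{-p})$, with $p=1/(1-2\alpha)$. This is a setting of the kind studied by Knapik *et al.* (2011). The posterior is normal, with variance
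$$S_n^2=\sum_l\frac1{l^p+n}\sim n^{-2\alpha}\int_0^\infty\frac{du}{1+u^p}.$$
Hence $\alpha$ is an exponent bound. Under $P$, the posterior mean has variance
$$\sum_l\frac{n}{(l^p+n)^2}\sim n^{-2\alpha}\int_0^\infty\frac{du}{(1+u^p)^2}.$$
The ratio of the second integral to the first is $1-1/p=2\alpha$. So $\operatorname{Var}_PZ_n\to2\alpha$ and $b_n^2\to1-2\alpha$.

*Example 4.2.* The value of a density at a point.

Let $w$ be bounded and vanish outside $[-1,1]$, with $\int w=0$ and $w(0)\ne0$. For $\varrho>0$ consider random densities on $[-1,1]$ of the form
$$p(x)=p_0(x)+\sum_{l\ge1}u_l2^{-l\varrho}w(2^lx).$$
The $u_l\in[-1,1]$ are i.i.d. with any nonatomic distribution, and $p_0$ is a random density independent of them. Assume that $p$ is bounded below by a positive constant, whatever the values $u_l\in[-1,1]$. Let $\kappa=p(0)$.

For $a>\varrho/(2\varrho+1)$ choose $l=l(n)$ with $n2^{-l(2\varrho+1)}\to0$ and $n^{-a}2^{l\varrho}\to0$. Replacing $u_l$ by $0$ changes $P^n$ by $o(1)$ in total variation. Proposition 5.1, applied to all variables except $u_l$, shows that $\varrho/(2\varrho+1)$ is an exponent bound. The right side of (4.2) is thus $1/(2\varrho+1)$ for every prior of this form.

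## 5. The concept of an "exponent bound"

Stone (1980) and Pfanzagl ((1999), relation (5.3)) consider rate bounds under which a higher accuracy has vanishing probability at the least favourable $P$. Definition 2.1 replaces the least favourable $P$ by a draw from the prior, and it ignores factors $n^{o(1)}$. It does not require the rate to be attainable. The following criterion is usually easy to check.

PROPOSITION 5.1. *Suppose that for every $a>\alpha$ there are random elements $\zeta_n$, drawn together with $P$, and probability measures $R_n$ depending on $\zeta_n$ only, such that*
$$E\|P^n-R_n^n\|\to0,\qquad E\sup_t\mathbb P\{t\le\kappa\le t+n^{-a}\mid\zeta_n\}\to0.$$
*Then $\alpha$ is an exponent bound.*

PROOF. Replacing the data by a sample from $R_n$ changes the covering probability of any interval by $o(1)$. The new sample is independent of $\kappa$ given $\zeta_n$, so the second condition applies. □

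*Remark 5.1.* A single Lipschitz direction makes $1/2$ an exponent bound. Let $P=P_{\kappa,\zeta}$, with $\kappa$ in an open interval and an arbitrary nuisance parameter $\zeta$. Suppose that $\kappa$ has a Lebesgue density given $\zeta$. Suppose also that, for almost every $(\kappa,\zeta)$, the Hellinger distance between $P_{\kappa+t,\zeta}$ and $P_{\kappa,\zeta}$ is $O(|t|)$.

For $1/2<a'<a$, let $\zeta_n$ consist of $\zeta$ and the value of $\kappa$ rounded down to a multiple of $n^{-a'}$. Let $R_n$ be the corresponding member of the family. Given $\zeta_n$, the variable $\kappa$ is asymptotically uniform on its cell, so Proposition 5.1 applies. Theorem 2.1 thus covers such models with any prior on $\zeta$, provided the posteriors are nonatomic.

LEMMA 5.1. *Let $\Pi(A)>0$, and let a superscript $A$ refer to the prior $\Pi(\cdot\mid A)$.*

(i) *Almost surely on $\{P\in A\}$ we have $\pi_n^A\ll\pi_n$ and $\|\pi_n^A-\pi_n\|\to0$, also for vector-valued $\kappa$. Exponent bounds remain valid for $\Pi^A$, and $Z_n^A-Z_n\to0$ in $L^2(\mathbb P^A)$.*

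(ii) *If $P^n\circ U_n$ converges weakly for every $P\in A$, the limit is uniform for almost every $P\in A$.*

(iii) *Replacing $\kappa$ by $\Phi(\kappa)$ preserves $U_n$ and all exponent bounds. If $\Delta_n\to0$ along a subsequence for $\Phi(\kappa)$, the same holds for $\kappa$.*

PROOF. We use the argument of Doob (1949). By the strong law, every measurable function of $P$ is almost surely a function of $x_1,x_2,\ldots$. Hence $w_n=\mathbb P(A\mid x_1,\ldots,x_n)\to1_A(P)$, and $\pi_n$ converges weakly to the point mass at $\kappa$.

(i) We have $\pi_n\ge w_n\pi_n^A$, so $\|\pi_n^A-\pi_n\|\le1-w_n$. The other assertions follow, since both normal scores have bounded fourth moments under $\mathbb P^A$.

(ii) Let $g$ be continuous on $[0,1]$. As $U_n$ is independent of $w_n$,
$$\int_AE_Pg(U_n)\,\Pi(dP)=E[w_ng(U_n)]+o(1)\to\Pi(A)\int_0^1g.$$
The same holds for every measurable subset of $A$. So $\lim E_Pg(U_n)=\int g$ almost everywhere on $A$. Now let $g$ run through a countable dense set.

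(iii) The function $\Phi$ is strictly increasing, and its derivative is bounded away from $0$ on compact sets. These carry all but an arbitrarily small part of $\Pi\circ\kappa$. This gives the first assertion. For the second, the scales $\sigma_n(P)$ for $\Phi(\kappa)$ tend to $0$ in measure, because the posterior is consistent. The delta method gives the assertion for $\kappa$, with the scales $\sigma_n(P)/\varphi(\kappa(P))$. □

## 6. Lemmas and proofs

Posteriors need not have densities, so we first smooth the functional. Let $\delta>0$, let $\xi$ be uniform on $(0,1)$ and independent of everything else, and put
$$\tilde\kappa=\delta(\lfloor\kappa/\delta\rfloor+\xi).$$
A tilde marks the quantities belonging to $\tilde\kappa$, with $(P,\xi)$ in the role of $P$. The posterior density $\tilde f_n$ is the histogram of $\pi_n$ with cell width $\delta$.

If $ES_n^2<\infty$, the entropy $h_n=-E\log\tilde f_n(\tilde\kappa)$ satisfies
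$$\log\delta\le h_n\le E\log\big(\sqrt{2\pi e}\,(S_n+\delta)\big). \tag{6.1}$$
Indeed, $\tilde f_n\le1/\delta$ and $|\tilde\kappa-\kappa|\le\delta$, and the normal distribution has maximal entropy for a given variance.

LEMMA 6.1. *We have $D(\tilde\pi_n,\pi_n)\le Q_n(\delta)$ and, with an absolute constant $C_0$,*
$$(\tilde b_n-b_n)^2\le E(\tilde Z_n-Z_n)^2\le C_0\,(EQ_n(\delta))^{1/2}. \tag{6.2}$$

PROOF. The functions $\tilde F_n$ and $F_n$ agree on $\delta\mathbb Z$, and $\tilde\kappa$ lies in the cell of $\kappa$. This gives the first assertion, and also $|\tilde U_n-U_n|\le Q_n(\delta)$.

Given the data, $U_n$ is uniform. So a point $z$ lies between $Z_n$ and $\tilde Z_n$ with probability at most $2\min\{EQ_n(\delta),\Phi(-|z|)\}$. Since $(v-u)^2\le4\int_u^v|z|\,dz$ for $u\le v$,
$$E(\tilde Z_n-Z_n)^2\le8(EQ_n(\delta))^{1/2}\int|z|\,\Phi(-|z|)^{1/2}dz.$$
The left inequality in (6.2) holds because conditional expectation given $(P,\xi)$ is a contraction in $L^2$. □

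Now let $n\ge2k$. Consider the posterior distribution functions of $\tilde\kappa$ based on the two blocks $x_1,\ldots,x_k$ and $x_{k+1},\ldots,x_{2k}$. Let $z_1$ and $z_2$ be their compositions with $\Phi^{-1}$.

On the open interval where both are finite, put $v=(z_1+z_2)/\sqrt2$. Almost surely this interval contains $\tilde\kappa$, and $z_1'(\tilde\kappa)$ and $z_2'(\tilde\kappa)$ are positive. The function $v$ is nondecreasing and locally Lipschitz, and it runs from $-\infty$ to $\infty$. Hence $g=\varphi(v)v'$ is a probability density determined by the data. Define the nonnegative numbers
$$K=E\,\mathrm{KL}(\tilde f_n\|g),\qquad G=E\log\frac{z_1'+z_2'}{2\sqrt{z_1'z_2'}}(\tilde\kappa).$$

LEMMA 6.2. *If $ES_k^2<\infty$, then*
$$h_k-h_n=\tfrac12\log2-\tfrac12\tilde b_k^2+K+G. \tag{6.3}$$

PROOF. Each $z_i(\tilde\kappa)$ is standard normal, and the block posteriors have densities $\varphi(z_i)z_i'$. By (6.1), $\log z_i'(\tilde\kappa)$ is therefore integrable, and
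$$-h_k=-\tfrac12\log(2\pi e)+E\log z_i'(\tilde\kappa),\qquad i=1,2.$$
Given $(P,\xi)$ the two blocks are i.i.d., so $Ev(\tilde\kappa)^2=1+\tilde b_k^2$. Writing $v'=\sqrt2\,(z_1'+z_2')/2$, we obtain
$$E\log g(\tilde\kappa)=-h_k-\tfrac12\tilde b_k^2+\tfrac12\log2+G.$$
It remains to use $K=-h_n-E\log g(\tilde\kappa)$. □

Let $D_n$ be the Kolmogorov distance from $\pi_n$ to the family of nondegenerate normal distributions.

LEMMA 6.3. *Consider a sequence of instances of Lemma 6.2, in which the model, the prior, the functional, $k$, $n$ and $\delta$ may all vary. Assume that $K+G\to0$ and $EQ_n(\delta)\to0$.*

(i) *In probability,*
$$\sup_t\Big|F_n(t)-\Phi\big(Z_n+\sqrt2\,[\Phi^{-1}(F_k(t))-Z_k]\big)\Big|\to0. \tag{6.4}$$

(ii) *If also $ED_k\to0$, then $\Delta_n\to0$.*

PROOF. (i) By Pinsker's inequality, $E\int|\tilde f_n-g|\to0$. Hence, in probability,
$$\sup|\tilde F_n-\Phi(v)|\to0\qquad\text{and}\qquad\tilde Z_n-v(\tilde\kappa)\to0. \tag{6.5}$$
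Since $G\to0$, the ratio $\sqrt2z_1'/v'$ at $\tilde\kappa$ tends to $1$ in probability. This ratio lies in $[0,2]$, so its mean deviation from $1$ tends to $0$ under $\tilde f_n$, and therefore under $g$. That is,
$$E\int|\sqrt2z_1'-v'|\,\varphi(v)\,dt\to0.$$
For each $R$, the oscillation of $\sqrt2z_1-v$ on $\{|v|\le R\}$ thus tends to $0$ in probability. As $v(\tilde\kappa)$ is tight, the distribution functions
$$\Phi(v)\qquad\text{and}\qquad\Phi\big(v(\tilde\kappa)+\sqrt2\,[z_1-z_1(\tilde\kappa)]\big)$$
are uniformly close on $\{|v|\le R\}$. By monotonicity they are within $\Phi(-R)+o(1)$ of each other everywhere. With (6.5) this proves (6.4) for $\tilde\kappa$.

Lemma 6.1 removes the tildes, because the map
$$(u,y)\mapsto\Phi\big(y+\sqrt2\,\Phi^{-1}(u)\big) \tag{6.6}$$
is uniformly continuous for $u\in[0,1]$ and bounded $y$.

(ii) We treat the three terms of (2.3) in turn.

*The posterior.* Let $s$, $s_1$ and $s_2$ be the interquartile ranges of $\pi_n$ and of the two block posteriors of $\kappa$, each divided by that of $N(0,1)$. By (6.4) and $ED_k\to0$, we have $D(\pi_n,N(\hat\kappa_n,s^2))\to0$ and $\sqrt2s/s_1\to1$ in probability. The same argument applies to the second block, so $s_1/s_2\to1$.

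Given $P$, the variables $s_1$ and $s_2$ are i.i.d. Let $\sqrt2\sigma(P)$ be their smallest median. The symmetrization inequality gives
$$\mathbb P\big\{|\log(s_1/(\sqrt2\sigma(P)))|>\varepsilon\big\}\le2\,\mathbb P\{|\log(s_1/s_2)|>\varepsilon\}\to0.$$
So the first term of (2.3) tends to $0$. Evaluating the distribution functions at $\kappa$ gives $T_n+Z_n\to0$. It remains to prove that $Z_n$ is asymptotically normal and linear under $P$.

*Normality.* Let $Z_k'$ be the normal score of $\kappa$ from the second block, and put $V=(Z_k+Z_k')/\sqrt2$. By (6.5) and (6.2), $Z_n-V\to0$ in probability. All moments are bounded, so the convergence holds in every $L^p$, $p<\infty$.

Let $H_r$ be the monic Hermite polynomials and $a_r=E_PH_r(Z_k)$. Each $a_r$ is bounded in $L^2(\Pi)$, and $Ea_r=0$ for $r\ge1$. By the addition formula,
$$2^{-r}\sum_{l=0}^{2r}\binom{2r}{l}E[a_la_{2r-l}]=EH_{2r}(V)\to0,\qquad r\ge1.$$
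The terms $l=0$ and $l=2r$ vanish. If $a_1,\ldots,a_{r-1}$ tend to $0$ in $L^2(\Pi)$, then so does $a_r$. By induction and the method of moments, $D(P^k\circ Z_k,N(0,1))\to0$ in measure. The same then holds for $V$ and for $Z_n$.

*Linearity.* Under $P^n$, the Hoeffding decomposition writes $Z_n$ as a sum of orthogonal terms indexed by the subsets of $\{1,\ldots,n\}$. By symmetry, subsets of equal size have terms of equal norm.

Only subsets contained in one block occur in $V$. For size $r\ge2$, these form a fraction $2\binom kr/\binom nr\le1/2$ of all subsets. The terms of $Z_n$ of size at least $2$ therefore have total mean square at most $2E(Z_n-V)^2$, which tends to $0$. The constant term has norm $b_n\le\sqrt2(Ea_1^2)^{1/2}+o(1)\to0$. The terms of size $1$ provide $-\psi$. □

Put $\ell_n(\eta)=\inf\{r:Q_n(r)\ge1-\eta\}$. This is the length of a shortest credible interval of level $1-\eta$. The next lemma says that these lengths seldom pass through the same scale twice. Its proof is a crossing argument of the type introduced by Dubins (1962).

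LEMMA 6.4. *For $0<\eta<1$, $0<\delta<R$ and sample sizes $m_0<m_1<\cdots$,*
$$\sum_lE\int_\delta^R1\{\ell_{m_{l+1}}(\eta^2)<r<\ell_{m_l}(\eta)\}\,\frac{dr}r\le\frac{\log(R/\delta)}{1-\eta}.$$

PROOF. For fixed $r$, the sequence $Y_l=1-Q_{m_l}(r)$ is a nonnegative supermartingale. The indicator can equal $1$ only if $Y_l>\eta$ and $Y_{l+1}\le\eta^2$. After such a step, the maximal inequality bounds by $\eta$ the conditional probability that $Y$ ever exceeds $\eta$ again. The expected number of such steps is thus at most $1+\eta+\eta^2+\cdots$. Now integrate over $r$. □

PROOF OF THEOREM 2.2. Take any sequence of problems satisfying (2.4), with $J\to\infty$ and $\gamma\to0$. It suffices to show that $J^{-1}\sum_{j<J}\Delta_{n_j}\to0$.

We abbreviate the subscript $n_j$ to $j$. We draw $j$ uniformly from $\{0,\ldots,J-1\}$, independently of everything else, and include this draw in probabilities and expectations. Shifting $j$ by a bounded amount changes probabilities by $O(1/J)$. Put $\delta=2^{-(1/2+\gamma)J}$. By monotonicity, the mean of $Q_j(\delta)$ is at most $\gamma$ for every value $j\le J$.

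*Step 1: the effect of further observations.* Sum (6.3) over the pairs $(n_j,n_{j+1})$. By (6.1), (6.2) and (2.4),
$$\sum_{j<J}(K_j+G_j)\le O(1)+\log\frac1\delta-\frac J2\log2+\frac12\sum_{j<J}\tilde b_j^2=o(J).$$
So $K_j+G_j\to0$ uniformly outside a set of $o(J)$ indices. Lemma 6.3 holds for arbitrary sequences, and hence applies uniformly to the remaining indices.

We iterate (6.4), using the uniform continuity of (6.6) and the tightness of the normal scores. For every fixed $i$ this gives, in probability,
$$\sup_t\Big|F_{j+2i}(t)-\Phi\big(Z_{j+2i}+2^i[\Phi^{-1}(F_j(t))-Z_j]\big)\Big|\to0. \tag{6.7}$$

*Step 2: the quantile function is flat at most scales.* Let $q(u)=\min\{t:F_j(t)\ge u\}$. This function is strictly increasing on $(0,1)$. It satisfies $F_j(q(u))=u$, and $q(U_j)=\kappa$ almost surely.

Let $B_i$ be the closed dyadic interval of length $2^{-i}$ containing $U_j$. Call it *interior* if it contains neither $0$ nor $1$. In that case let $\lambda_i$ be the increment of $q$ over $B_i$, and put $\omega_i=|2\lambda_{i+1}/\lambda_i-1|$. Otherwise put $\omega_i=1$.

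Given $j$, the first $n_j$ observations and an interior $B_i$, the number $\omega_i$ is determined. The ratio $2\lambda_{i+1}/\lambda_i$ then equals $1\pm\omega_i$ with equal probabilities. We claim that
$$\lim_{m\to\infty}\limsup_{J\to\infty}\frac1m\sum_{i<m}E\omega_i^2=0. \tag{6.8}$$

Fix $\eta\in(0,1/10)$, an integer $i_0$ with $2^{-i_0}\le\eta/2$, and $m>i_0$. Constants $C_\eta$ depend on $\eta$ only. We need four estimates.

(a) Choose a shortest credible interval of level $1-\eta$ for $\pi_j$. With probability at least $1-2\eta$, the interval $B_{i_0}$ lies in the interior of its image under $F_j$. Then $B_{i_0}$ is interior and $\lambda_{i_0}\le\ell_j(\eta)$.

(b) We have $\frac12(\sqrt{1+\omega}+\sqrt{1-\omega})\le e^{-\omega^2/8}$ for $\omega\in[0,1]$. Given $j$, the first $n_j$ observations and an interior $B_{i_0}$, the variable
$$(2^{m-i_0}\lambda_m/\lambda_{i_0})^{1/2}\exp\Big(\frac18\sum_{i_0\le i<m}\omega_i^2\Big)$$
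therefore has mean at most $1$. By Markov's inequality, outside a further event of probability at most $\eta$,
$$\log(\lambda_{i_0}/\lambda_m)\ge m\log2+\frac14\sum_{i<m}\omega_i^2-C_\eta.$$

(c) With probability $1-\eta/2$, the point $U_j$ has distance at least $\eta2^{-m}/4$ from both ends of $B_m$. Let $p=2(m+i_1)$, with an integer $i_1$. Since $(\Phi^{-1})'\ge1$, relation (6.7) shows that the interval between the $q$-images of these ends then has $\pi_{j+p}$-measure at least
$$\Phi(Z_{j+p}+2^{i_1}\eta/4)-\Phi(Z_{j+p}-2^{i_1}\eta/4)-o(1).$$
Choose $i_1$ large, depending on $\eta$ only. Then $\ell_{j+p}(\eta^2)\le\lambda_m$ outside a further event of probability $\eta+o(1)$.

(d) With probability tending to one, $\ell_{j+p}(\eta^2)\ge\delta$ and $\ell_j(\eta)\le J$. The first inequality follows from $EQ_{j+p}(\delta)\to0$. The second follows from $ES_j^2\le1$ and Chebyshev's inequality.

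Now let
$$W=\int_\delta^J1\{\ell_{j+p}(\eta^2)<r<\ell_j(\eta)\}\,\frac{dr}{r},$$
with $W=0$ if $j+p>J$. With probability at least $1-4\eta-o(1)$, all four estimates hold, and then $W\ge\log(\lambda_{i_0}/\lambda_m)$. As $W\ge0$ and $\log2+\frac14<1$,
$$EW\ge m\log2+\frac14\sum_{i<m}E\omega_i^2-4\eta m-C_\eta-o(1).$$
On the other hand, apply Lemma 6.4 to each residue class of indices modulo $p$. This gives
$$EW\le\frac{p\log(J/\delta)}{(1-\eta)J}=\frac{(m+i_1)\log2}{1-\eta}+o(1)\le m\log2+\eta m+C_\eta+o(1).$$
So the upper limit in (6.8) is at most $20\eta+C_\eta/m$. Letting $m\to\infty$ and then $\eta\to0$ proves (6.8).

*Step 3: normality.* Fix a large integer $w$. By (6.8) and the Cauchy–Schwarz inequality, for all large $J$ there is an index $i=i(J)$, bounded in $J$, with
$$E\sum_{i\le l<i+2w}\omega_l\le2^{-3w}.$$
With probability at least $1-2^{-w}$, the conditional mean of this sum, given $j$, the first $n_j$ observations and $B_i$, is at most $2^{-2w}$. In particular, $B_i$ is then interior.

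On this event, compare two distributions on the $2^{2w}$ equal dyadic subintervals of $B_i$. One is uniform, and the other is proportional to the increments of $q$. Coupling them digit by digit shows that their total variation distance is at most the conditional mean above. By monotonicity, $q$ differs on $B_i$ from its chord by at most $2^{1-2w}\lambda_i$.

With probability at least $1-2w2^{-w}$, both points $U_j\pm w2^{-i-w}$ lie in $B_i$. Put $\lambda=2^{-w}\lambda_i$. On both events,
$$\big|q(U_j+y2^{-i-w})-\kappa-\lambda y\big|\le2^{2-w}\lambda\qquad\text{for }|y|\le w. \tag{6.9}$$
Put $j'=j+2(i+w)$. By (6.7), uniformly in these $y$,
$$F_{j'}\big(q(U_j+y2^{-i-w})\big)=\Phi\big(Z_{j'}+2^{i+w}[\Phi^{-1}(U_j+y2^{-i-w})-\Phi^{-1}(U_j)]\big)+o(1).$$

As $w\to\infty$, the leading term on the right tends to $\Phi(Z_{j'}+y/\varphi(Z_j))$. The convergence is uniform in $i$ and for bounded $y$, $Z_j$ and $Z_{j'}$. For bounded $Z_j$ and $Z_{j'}$, these limits form a tight and equicontinuous family of normal distribution functions in $y$. By (6.9) and monotonicity, $y\mapsto F_{j'}(\kappa+\lambda y)$ is uniformly close to the corresponding member of this family.

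Hence $\limsup_JED_{j'}$ is bounded by a number that tends to $0$ as $w\to\infty$. For fixed $w$ the shift $j'-j$ is bounded, so $ED_j\to0$. Step 1 and Lemma 6.3(ii) now show that $\Delta_{j+1}\to0$ uniformly outside a set of $o(J)$ indices. Since $\Delta_n\le3$, the proof is complete. □

PROOF OF THEOREM 2.1. If $\Delta_n\to0$, then $U_n-\Phi(-T_n)\to0$ in probability and $T_n$ is asymptotically standard normal under $P$. So (iii) implies (ii).

The integrand in (2.1) has $L^2(\Pi)$-norm at most $(\Phi(z)\Phi(-z))^{1/2}$. By Minkowski's inequality and dominated convergence, (ii) implies (i). Both implications hold along any subsequence.

Assume (i). By Lemma 5.1(iii) we may take $0<\kappa<1$. A bounded nonnegative sequence tends to $0$ along a set of logarithmic density one if and only if its logarithmic means tend to $0$.

For $u\in[1,2)$ put $n_j=\lfloor2^ju\rfloor$, so that $n_{j+1}\ge2n_j$. For every bounded sequence $a_n$,
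$$\int_1^2\frac1J\sum_{j<J}a_{n_j}\,\frac{du}{u\log2}=\frac1{\log2^J}\sum_{n<2^J}a_n\log\Big(1+\frac1n\Big), \tag{6.10}$$
and the right side differs from the logarithmic mean by $o(1)$.

Given $\varepsilon$, take $\gamma$ from Theorem 2.2. For large $J$, the first two conditions in (2.4) hold for all $u$. By (6.10) with $a_n=b_n^2$, the third holds outside a set of $u$ whose measure tends to $0$. By (6.10) with $a_n=\Delta_n$, the logarithmic means of $\Delta_n$ have upper limit at most $\varepsilon$. This proves (iii). □

PROOF OF THEOREM 3.1. In view of the preceding proof, we have to show that $b_n\to0$ implies $\Delta_n\to0$.

If $S_n\le r$, then $Q_n(4r)\ge3/4$. So (b) and (c) give $\Pi\{\sigma<r\}\le6Cr$. By (a), $E\sigma^2<\infty$. Hence $\log\sigma$ is integrable. Conditions (a) and (b) also have the following consequence: along any sequence of sample sizes with $ED_n\to0$,
$$D\big(\pi_n,N(M_n,\sigma^2(P)/c_n^2)\big)\to0\quad\text{in probability}. \tag{6.11}$$
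Indeed, uniform integrability forces the standardized mean and variance of the approximating normal distribution to match those of $\pi_n$.

Put $k=n_0=\lfloor n/2\rfloor$ and $n_j=2^{j-1}n$ for $j\ge1$. Let $J=J(n)\to\infty$ so slowly that
$$\sum_{j\le J}b_{n_j}^2\to0,\qquad\max_{j\le J}|2^{-j/2}c_{n_j}/c_k-1|\to0.$$
By (a) and (c), a fixed multiple of $c_k\kappa$ eventually satisfies (2.4), for every $\gamma>0$. Theorem 2.2 thus provides indices $j=j(n)\in[1,J)$ such that $\Delta_{n'}\to0$ for $n'=n_j$. So (6.11) holds along $n'$.

Fix $\eta\in(0,1)$ and smooth $\kappa$ with $\delta=\eta/c_{n'}$. The number $h_{n'}-\log\delta$ is the mean Shannon entropy of the cell probabilities. This entropy is nonnegative and lower semicontinuous. Replacing a normal density by its histogram can only increase its differential entropy. Therefore (6.11) and Fatou's lemma give
$$\liminf\,(h_{n'}+\log c_{n'})\ge E\log(\sqrt{2\pi e}\,\sigma). \tag{6.12}$$

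Let $\nu_k$ be the normal distribution with the mean and variance of $\tilde\pi_k$. Its standard deviation is at most $S_k+\delta$, and $c_k\delta\le\eta$ for large $n$. By (a) and (b),
$$\limsup\,\big(h_k+\log c_k+E\,\mathrm{KL}(\tilde\pi_k\|\nu_k)\big)\le E\log\big(\sqrt{2\pi e}\,(\sigma+\eta)\big). \tag{6.13}$$

By (c), $EQ_{n_i}(\delta)=O(\eta2^{-(j-i)/2})$ for $i\le j$. So (6.2) gives $\sum_{i<j}\tilde b_{n_i}^2=O(\sqrt\eta)+o(1)$. Summing (6.3) from $k$ to $n'$, we get
$$h_k+\log c_k\ge h_{n'}+\log c_{n'}+K_0+G_0-O(\sqrt\eta)-o(1),$$
where $K_0$ and $G_0$ belong to the pair $(k,n)$. Together with (6.12) and (6.13), this yields
$$\limsup\,\big(E\,\mathrm{KL}(\tilde\pi_k\|\nu_k)+K_0+G_0\big)\le E\log(1+\eta/\sigma)+O(\sqrt\eta).$$

The right side tends to $0$ with $\eta$. Let $\eta=\eta(n)\to0$ sufficiently slowly. Then $K_0+G_0\to0$ and $EQ_n(\delta)\to0$. By Pinsker's inequality and Lemma 6.1, also $ED_k\to0$. Lemma 6.3(ii) gives $\Delta_n\to0$, and (6.11) identifies the scale. □

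PROOF OF THEOREM 4.1. (i) We use two known inequalities.

- Talagrand (1996): for every probability measure $\nu$ on $\mathbb R$, the monotone coupling $(Y,Y')$ of $\nu$ and $N(0,1)$ satisfies $E(Y-Y')^2\le2\,\mathrm{KL}(\nu\|N(0,1))$.
- Efron and Stein (1981): if $Y$ is a square integrable function of $n$ independent variables, and $Y_i$ does not depend on the $i$-th of them, then $\operatorname{Var}Y\le\sum_iE(Y-Y_i)^2$.

Given $x_1,\ldots,x_n$, both $Z_{n-1}$ and $Z_n$ are nondecreasing functions of $\kappa\sim\pi_n$, and $Z_n$ is standard normal. The map $\Phi^{-1}\circ F_{n-1}$ sends $\pi_n$ to the conditional distribution $\nu$ of $Z_{n-1}$, and it sends $\pi_{n-1}$ to $N(0,1)$. Hence $\mathrm{KL}(\nu\|N(0,1))\le\mathrm{KL}(\pi_n\|\pi_{n-1})$. Talagrand's inequality gives
$$E(Z_n-Z_{n-1})^2\le2I_n.$$

Next condition on $P$. Apply the Efron–Stein inequality to $Y=Z_n$, with $Y_i$ the normal score computed without $x_i$. Integration over $P$ gives, by exchangeability,
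$$1-b_n^2\le nE(Z_n-Z_{n-1})^2\le2nI_n.$$

(ii) By Lemma 5.1(iii) we may take $0<\kappa<1$. Fix $a>\alpha$ and smooth with $\delta=N^{-a}$. The proof of (i) applies to $\tilde\kappa$, for which $\tilde I_n=h_{n-1}-h_n$. By (6.1),
$$\sum_{n\le N}\frac{1-\tilde b_n^2}{n}\le2(h_0-h_N)\le2a\log N+O(1).$$
By (6.2), $\max_{n\le N}(\tilde b_n-b_n)^2\le C_0(EQ_N(N^{-a}))^{1/2}\to0$. Letting $N\to\infty$ and then $a\downarrow\alpha$ proves (4.2).

Let $\Pi(A)>0$. By Lemma 5.1(i) and (2.2), the logarithmic means of $\int(E_PZ_n)^2\,d\Pi^A$ have lower limit at least $1-2\alpha$. Those of $\int\operatorname{Var}_PZ_n\,d\Pi^A$ have upper limit at most $2\alpha$. For all $\varepsilon>0$ and all $m$, the sets
$$\{P:(E_PZ_n)^2\le1-2\alpha-\varepsilon\text{ for all }n\ge m\},\qquad\{P:\operatorname{Var}_PZ_n\ge2\alpha+\varepsilon\text{ for all }n\ge m\}$$
are therefore $\Pi$-null. This proves (4.3). □
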